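\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{rmrk}{Remark}
\newcommand{\dt}{\partial_t}
\newcommand{\dx}{\partial_x}
\newcommand{\dxx}{\partial_{xx}}
\newcommand{\tw}{\widetilde{w}}

\begin{document}
\title{Back and Forth Nudging for viscous transport observed on a subinterval: the role of the sign of the gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
English:\\
We study the back and forth nudging algorithm for a linear viscous transport equation on $[0,1]$, with Dirichlet conditions, exact observations and pointwise gains supported in a proper subinterval. Auroux and Nodet found it ill-posed for positive time-independent gains. We prove that it is ill-posed for all nontrivial bounded nonnegative gains, whatever their dependence on time. We then show that the sign condition cannot be removed. For every $C^3$ velocity and every subinterval, we construct a nonnegative forward gain and a bounded backward gain, whose sum changes sign, for which the algorithm is well posed and converges exponentially. Proportional sign-changing gains also exist for a constant velocity observed on $[0,b]$ with $b>1/2$, and for certain velocities with a corner, observed on an arbitrarily small interval.\\

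French:\\
On consid\`ere le nudging direct et r\'etrograde pour le transport lin\'eaire visqueux sur $[0,1]$, avec conditions de Dirichlet et observations exactes sur un sous-intervalle strict. Il est mal pos\'e pour tous les gains born\'es positifs non triviaux, m\^eme d\'ependant du temps. En revanche, pour toute vitesse $C^3$ et tout sous-intervalle, il converge exponentiellement pour certains gains born\'es dont la somme change de signe.
\end{abstract}

\section{Introduction and main results}

A basic task of data assimilation is to recover the initial state of an evolution equation from partial measurements of its solution. The Back and Forth Nudging (BFN) algorithm \cite{AB} does this by repeated sweeps of the time window. Each sweep integrates the model forward and then backward, with a relaxation towards the measurements in both directions. For time-reversible systems, convergence can be derived from observability \cite{RTW}.

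Viscosity changes the situation, because the state reached by the forward integration may have no past for the backward equation. Auroux and Nodet \cite{AN} showed that, for linear viscous transport, the algorithm converges when the gains are independent of $x$. They also found it ill-posed for a positive gain $K(x)$ supported in a proper subinterval. The diffusive BFN of \cite{ABN} avoids the difficulty by reversing the sign of the viscosity, which modifies the model. More recently, Farhat, Titi and Victor \cite{FTV} gave examples of failure when finitely many Fourier modes are observed. They stress that the convergence results available for viscous equations use observations at every point, where the initial state is known in advance.

The framework of \cite{AN} allows general gains $K(t,x)$. We determine how far the ill-posedness result extends in this class. It extends to all nonnegative gains, and it becomes false when the sign is left free.

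The observations are assumed to solve the model exactly. The forward and backward errors of one BFN step then satisfy
\begin{equation}\label{bfn}
\begin{array}{rll}
(F)& \dt w-\nu\dxx w+a(x)\dx w=-Kw, & w|_{t=0}=w_0,\smallskip\\
(B)& \dt\tw-\nu\dxx\tw+a(x)\dx\tw=K'\tw, & \tw|_{t=T}=w(T),
\end{array}
\end{equation}
with homogeneous Dirichlet conditions at $x=0$ and $x=1$. We use the following conventions.
\begin{itemize}
\item $T>0$ and $\nu>0$ are arbitrary, and $a\in W^{1,\infty}(0,1)$.
\item The gains $K,K'$ are real bounded measurable functions of $(t,x)$. The observation window $\omega$ is a closed subinterval of $[0,1]$ of positive length. A gain is \emph{supported in $\omega$} if it vanishes for $x\notin\omega$.
\item Solutions are mild solutions in $C([0,T];L^2)$. By backward uniqueness for the heat equation with a bounded potential \cite{BT}, there is at most one.
\item The algorithm is \emph{well posed} if (\ref{bfn}) has a solution for every $w_0\in L^2$. The operator $\mathcal B:w_0\mapsto\tw(0)$ is then bounded, by the closed graph theorem.
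\item It \emph{converges exponentially} if moreover $\|\mathcal B^k\|\le C\rho^k$ for some $\rho<1$ and all $k$. Here $\mathcal B^kw_0$ is the error after $k$ steps.
\end{itemize}

In section \ref{sec:pos}, we prove the negative result.

\begin{thrm}\label{th1}
Assume that $K+K'$ is nonnegative, not almost everywhere zero, and supported in a window $\omega\ne[0,1]$. Then the algorithm is not well posed. The errors $w_0$ for which (\ref{bfn}) has a solution form a meagre subspace of $L^2(0,1)$.
\end{thrm}

In sections \ref{sec:mom} and \ref{sec:sign}, we construct convergent examples. The first one works for any window.

\begin{thrm}\label{th2}
Let $a\in C^3([0,1])$, let $\omega$ be any window, and let $0<\eta<T$. There exist bounded gains $K(x)\ge0$ and $K'(t,x)$, supported in $\omega$, for which the algorithm is well posed and converges exponentially. Their sum is continuous, and nonnegative for $t\le T-\eta$.

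If $a$ is constant and $\omega=[0,b]$, then for almost every $b\in(0,1)$ and every $k>0$ one can take $K=k\mathbf 1_{[0,b]}$.
\end{thrm}

The second one keeps the relation $K'=\kappa K$ imposed in \cite{AN}.

\begin{thrm}\label{th3}
Let $\kappa>0$ and $0<\eta<T$. Assume one of the following.
\begin{enumerate}
\item The velocity $a$ is constant on $\omega$ and is $C^3$ on both $[0,x_0]$ and $[x_0,1]$, and $a'$ has a nonzero jump at $x_0\in(0,1)$. Moreover $\inf_{k\ge1}k^{6/5}|\sin k\pi x_0|>0$, which holds for almost every $x_0$.
\item The velocity is constant, and $\omega=[0,b]$ with $1/2<b<1$.
\end{enumerate}
Then there is a continuous gain $K$, supported in $\omega$ and nonnegative for $t\le T-\eta$, such that the algorithm with $K'=\kappa K$ is well posed and converges exponentially. The norm $\|K\|_\infty$ can be taken arbitrarily small.
\end{thrm}

For instance, the first case applies to $a(x)=1+\max(x-x_0,0)$ and any window in $[0,x_0]$.

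\begin{rmrk}
The proof of theorem \ref{th1} uses the sign of $K+K'$ only just before the last time $t^*$ at which this sum is active, and applies to either sign. Hence, in any well posed example with $\omega\neq[0,1]$ and $K+K'\not\equiv0$, the sum takes both signs in every interval $(t^*-\delta,t^*)$.
\end{rmrk}

\begin{rmrk}
Theorems \ref{th2} and \ref{th3} are existence results. The sum $K+K'$ that we construct is small, so that $K'$ is close to $-K$ in theorem \ref{th2}, and the rate $\rho$ that we obtain is close to $1$. Nothing is claimed for noisy observations.
\end{rmrk}

Theorem \ref{th1} rests on an integral identity tested against special solutions, as is usual in inverse problems; see \cite{AAC} for the heat equation. Our special solutions are of the Floquet type studied in \cite{CLM}. Theorems \ref{th2} and \ref{th3} are bilinear control results. The closest earlier work known to us \cite{ACU} steers one solution of a parabolic equation exactly to an eigensolution. Here a single localized potential has to serve all initial errors at once. We write this as a null control problem for the lower triangular part of an operator. We solve it with the moment method \cite{FR}, the time iteration of Lebeau and Robbiano \cite{LR}, and the source term method of Liu, Takahashi and Tucsnak \cite{LTT} (see also \cite{Mar}). The main new ingredient is an interpolation result for pairs of eigenvalues, lemma \ref{interp}.

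Section \ref{sec:concl} lists the cases that remain open.

\section{Nonnegative gains}\label{sec:pos}

\subsection{Change of variables}

We divide $w$ and $\tw$ by $\exp(\frac1{2\nu}\int_0^xa)$. This removes the transport term and creates the potential $a^2/(4\nu)-a'/2$. We then rescale $x$ by $\pi$ and $t$ by $\nu\pi^2$, and keep the same letters. From now on the system is
\begin{equation}\label{red}
\dt w+Aw=-Kw,\qquad \dt\tw+A\tw=K'\tw,\qquad \tw(T)=w(T),
\end{equation}
where $A=-\dxx+q(x)$ on $(0,\pi)$ with Dirichlet conditions, and $q\in L^\infty$ is the rescaled potential. These changes replace $\mathcal B$ by a similar operator and multiply the gains by a positive constant.

\subsection{High frequency solutions}

\begin{lmm}\label{floq}
Let $V(t,x)$ be real and bounded, and let $t^*\in[0,T]$. For all large $n$, the Dirichlet problem for $\dt w-\dxx w+Vw=0$ has a solution
$$w=e^{-n^2t}\big(g(t)\sin nx+r(t,x)\big)$$
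on $[0,T]$ such that $g(t^*)=1$, $|g|+|g'|\le C$ and $|r|\le C\min(x,1/n)$. The constant $C$ does not depend on $n$.
\end{lmm}

\noindent\emph{Proof.} Put $f=-V(g\sin nx+r)$, and denote sine coefficients by a subscript. It is enough to solve $g=1+\int_{t^*}^tf_n$, $r_n=0$, and
$$r_p(t)=\int_0^te^{-(p^2-n^2)(t-s)}f_p\,ds\quad(p>n),\qquad
r_p(t)=-\int_t^Te^{-(n^2-p^2)(s-t)}f_p\,ds\quad(p<n).$$
By the Cauchy--Schwarz and Bessel inequalities, for $i=0,1$,
$$\sum_pp^i|r_p(t)|\le C\|f\|_\infty\int_0^T\Big(\sum_{p\ne n}p^{2i}e^{-2|p^2-n^2|s}\Big)^{1/2}ds .$$
Since $|p^2-n^2|\ge n|p-n|$, the sum for $i=0$ is at most $2/(e^{2ns}-1)$, so the integral is $O(1/n)$. For $i=1$, the terms $p\le2n$ therefore contribute $O(1)$. The terms $p>2n$ have sum $O(s^{-3/2})$ and also contribute $O(1)$. Thus
$$n\|r\|_\infty+\|\dx r\|_\infty\le C\|f\|_\infty .$$
Given $r$, the function $g$ solves a linear differential equation with bounded coefficients. It is an affine function of $r$, with bounds independent of $n$. The formulas for $r_p$ then define a contraction of $L^\infty$ when $n$ is large, and its fixed point has the required properties. \hfill$\square$

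\subsection{Proof of theorem \ref{th1}}

Put $Q=K+K'$. After a reflection, $Q$ vanishes for $x>b$, with $b<\pi$. Let $t^*>0$ be the supremum of its essential support in time.

Suppose that the subspace of solvable data is not meagre. The pairs $(w(0),\tw(0))$ such that $w(T)=\tw(T)$ form a closed subspace of $L^2\times L^2$. By the open mapping theorem, applied to the first projection, every $w_0$ is solvable and $\|\tw(0)\|\le C\|w_0\|$. If $-\dt\phi+A\phi=K'\phi$, then $\frac d{dt}\langle\tw-w,\phi\rangle=\langle Qw,\phi\rangle$. Hence
\begin{equation}\label{dual}
\Big|\int_0^T\!\!\int_0^\pi Q\,w\,\phi\Big|\le C\|w(0)\|\,\|\phi(0)\|
\end{equation}
for all such $\phi$ and all forward solutions $w$. We contradict (\ref{dual}) with a combination of products $w\phi$ that is positive on $(0,b]$ near $t^*$.

\medskip\noindent\emph{Step 1: a trigonometric polynomial.} Take a smooth, even, $2\pi$-periodic function $h\ge0$ of mean $1$ that vanishes on $[0,b]$, and write $h=1+2\sum h_j\cos jx$. Since $\sup|h_j|<1$, there is $\epsilon>0$ with $(1+\epsilon)|h_j|\le1$ for all $j$. Let $F_J$ be the Fej\'er kernel of degree $J$ and mean $1$. The polynomial $F_J+\epsilon-(1+\epsilon)F_J*h$ has mean zero and nonnegative cosine coefficients. For large $J$ it exceeds $\epsilon/2$ on $[0,b]$. After normalization, we have
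$$P(x)=\sum_{j=1}^Jc_j\cos jx\ge p_0>0\ \text{ on }[0,b],\qquad c_j\ge0,\quad \sum c_j=1 .$$

\noindent\emph{Step 2: the test function.} Lemma \ref{floq} gives forward solutions $w_n$. After time reversal it also gives adjoint solutions $\phi_m=e^{m^2t}(g^*\sin mx+r^*)$, with the same bounds and $g^*(t^*)=1$.

Fix an integer $L\ge2$ and let $\Lambda$ be large. For $j\le J$, choose $l_j\equiv j\pmod2$ with $|jl_j-\Lambda|\le j$. For $l=l_j+2k$ with $0\le k<L$, put $m=(l+j)/2$ and $n=(l-j)/2$, so that $m^2-n^2=jl$. Define
$$Z_{jk}=2e^{-\Lambda t}e^{(\Lambda-jl)t^*}w_n\phi_m,\qquad
\Theta=\sum_{j=1}^J\frac{c_j}L\sum_{k=0}^{L-1}Z_{jk}.$$
Since $|jl-\Lambda|\le2JL$, lemma \ref{floq} and (\ref{dual}) give, uniformly in $\Lambda$,
\begin{equation}\label{upper}
\|\Theta\|_\infty\le C_L,\qquad\Big|\iint Qe^{\Lambda t}\Theta\Big|\le C_L .
\end{equation}

\noindent\emph{Step 3: positivity.} Let $\varepsilon=\min(1/4,p_0/16)$. There is $\delta\in(0,t^*)$, depending on $L$ but not on $\Lambda$, such that for $t^*-\delta\le t\le t^*$ the factor $E=e^{(jl-\Lambda)(t-t^*)}$ satisfies $E\le2$ and $|Egg^*-1|\le\varepsilon$. With $S=|\sin(lx/2)|$, we have
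$$\sin mx\sin nx=S^2-\sin^2(jx/2),\qquad|\sin mx|,|\sin nx|\le S+Jx .$$
For these times, therefore,
$$Z_{jk}=2Egg^*\big(S^2-\sin^2(jx/2)\big)+R,\qquad|R|\le C\min\big(x(S+x),1/n\big),$$
where $C$ is independent of $L$ and $\Lambda$. It follows that
$$Z_{jk}\ge S^2-C_1x^2\qquad\text{and}\qquad Z_{jk}\ge\cos jx-\cos lx-2\varepsilon-C/n,$$
with $C_1$ also independent of $L$ and $\Lambda$. The average of $\cos lx$ over $k$ has modulus at most $|D|$, where $D=\sin Lx/(L\sin x)$. Thus
\begin{equation}\label{two}
\Theta\ge\tfrac12(1-|D|)-C_1x^2,\qquad\Theta\ge P-|D|-2\varepsilon-O(1/\Lambda).
\end{equation}
On $[0,\pi/2]$ we have $1-|D|\ge c_0\min(1,L^2x^2)$ for an absolute constant $c_0>0$. Indeed, for $x\le\pi/(2L)$ this follows from $1-D^2=2L^{-2}\sum_{k,k'}\sin^2(k-k')x$, and for larger $x$ we have $|D|\le2^{-1/2}$.

Choose $x_*\in(0,\min(b,\pi/2))$ with $c_0/2\ge(C_1+1)x_*^2$. Then choose $L\ge1/x_*$ so large that $|D|\le p_0/4$ on $[x_*,b]$. The first bound in (\ref{two}) gives $\Theta\ge x^2$ on $[0,x_*]$. The second gives $\Theta\ge p_0/2$ on $[x_*,b]$ for large $\Lambda$. So $\Theta\ge cx^2$ on $[t^*-\delta,t^*]\times[0,b]$, with $c>0$ independent of $\Lambda$. As $Q\ge0$,
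$$\iint Qe^{\Lambda t}\Theta\ \ge\ c\,e^{\Lambda(t^*-\delta/2)}\int_{t^*-\delta/2}^{t^*}\int_0^bQx^2\,dx\,dt-Ce^{\Lambda(t^*-\delta)} .$$
The last integral is positive by the definition of $t^*$. The right-hand side tends to infinity with $\Lambda$, which contradicts (\ref{upper}). \hfill$\square$

\section{A moment problem for products of eigenfunctions}\label{sec:mom}

In this section and the next one, we assume one of the following.
\begin{itemize}
\item[(H1)] $q$ is constant inside $\omega$ and is $C^2$ on $[0,x_0]$ and on $[x_0,\pi]$. It has a jump $[q]\ne0$ at $x_0$, and $|\sin kx_0|\ge ck^{-6/5}$ for all $k\ge1$, with $c>0$.
\item[(H2)] $q$ is constant, and $\omega=[0,b]$ with $\pi/2<b<\pi$.
\end{itemize}
Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $A$, with orthonormal eigenfunctions $y_n$. We use the classical estimates \cite[Chapter 2]{PT}
\begin{equation}\label{class}
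\lambda_n=n^2+O(1),\qquad y_n=\sqrt{2/\pi}\,\sin nx+O(1/n),\qquad y_n'=O(n),
\end{equation}
which are uniform in $x$. For a pair $\alpha=(m,n)$, we write
$$\mu_\alpha=\lambda_m-\lambda_n,\qquad u_\alpha=y_my_n,\qquad S_\Lambda=\{\alpha:\ m>n,\ \mu_\alpha\le\Lambda\}.$$
By (\ref{class}), $|\mu_\alpha|\ge c|m^2-n^2|$. Hence $m\le C\Lambda$ on $S_\Lambda$, and $\#S_\Lambda\le C\Lambda^2$. Adding a constant to $q$ changes none of these objects.

\begin{prpstn}\label{moment}
There is $\theta<1$ such that, for all large $\Lambda$, there are continuous functions $h_\beta(t,x)$, $\beta\in S_\Lambda$, supported in $[0,1/\Lambda]\times\omega$, with
$$\iint e^{\mu_\alpha t}h_\beta u_\alpha\,dx\,dt=\delta_{\alpha\beta}\quad(\alpha\in S_\Lambda),\qquad\int h_\beta\,dt=0,\qquad\sum_\beta\|h_\beta\|_\infty\le e^{\Lambda^\theta}.$$
\end{prpstn}

\subsection{Reduction to polynomials}

We call a polynomial depending on $\Lambda$ and $\beta$ \emph{moderate} if its degree, and the logarithm of the sum of the moduli of its coefficients, are at most $C\Lambda^\theta$. Here $C$ and $\theta<1$ are independent of $\Lambda$ and $\beta$. Coefficients that are functions of $x$ are measured in the uniform norm. Since $\theta$ may be increased, factors $\Lambda^{O(\Lambda^\theta)}$ are harmless.

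All cutoff functions below are of Gevrey order $2$, that is, $|\varphi^{(i)}|\le C^{i+1}i!^2$. Their derivatives of order $O(\Lambda^\theta)$ are of size $\Lambda^{O(\Lambda^\theta)}$.

It suffices to find moderate polynomials $f_\beta(\mu,x)=\sum_i\mu^if_{\beta,i}(x)$, with continuous coefficients supported in $\omega$, such that
\begin{equation}\label{space}
\int_0^\pi f_\beta(\mu_\alpha,x)u_\alpha(x)\,dx=\delta_{\alpha\beta}\qquad(\alpha,\beta\in S_\Lambda).
\end{equation}
Indeed, take a cutoff $\varphi\ge0$ of integral $1$ supported in $(0,1)$, and put $\varphi_\Lambda(t)=\Lambda\varphi(\Lambda t)$. Integration by parts shows that
$$h_\beta=\Big(\mu_\beta\int\varphi_\Lambda e^{\mu_\beta t}dt\Big)^{-1}\sum_i(-\dt)^{i+1}\varphi_\Lambda(t)\,f_{\beta,i}(x)$$
has the required moments. The prefactor is bounded, so the size estimate holds as well.

\subsection{Case 1: a potential with a jump}

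We assume (H1), and denote the mean of $q$ by $\bar q$.

\begin{lmm}\label{eig}
With $q_1=[q]/(2\pi)$, we have $\lambda_n=n^2+\bar q+q_1n^{-1}\sin2nx_0+O(n^{-2})$.
\end{lmm}

\noindent\emph{Proof.} Let $z=\sqrt{\lambda_n}=n+O(1/n)$ and $p=\sqrt{z^2-q}$. The Pr\"ufer angle, defined by $\tan\vartheta=py_n/y_n'$, goes from $0$ to $n\pi$. Away from $x_0$ it satisfies
$$\vartheta'=p+\frac{p'}{2p}\sin2\vartheta .$$
The function $p'/p$ is $O(n^{-2})$ in the $C^1$ norm on each side of $x_0$. One integration by parts shows that the last term has integral $O(n^{-3})$.

At $x_0$, $\tan\vartheta$ is multiplied by $1-[q]/(2z^2)+O(n^{-4})$, and $\vartheta(x_0^-)=nx_0+O(1/n)$. So $\vartheta$ jumps by $-[q]\sin(2nx_0)/(4n^2)+O(n^{-3})$. Altogether,
$$n\pi=\pi\Big(z-\frac{\bar q}{2z}\Big)-\frac{[q]}{4n^2}\sin2nx_0+O(n^{-3}).$$
Solving for $z-\bar q/(2z)$ and squaring gives the result. \hfill$\square$

\begin{lmm}\label{interp}
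For large $\Lambda$, there are moderate polynomials $F_\beta(X,Y)$, $\beta\in S_\Lambda$, such that $F_\beta(\lambda_m,\lambda_n)=\delta_{\alpha\beta}$ for all $\alpha=(m,n)\in S_\Lambda$.
\end{lmm}

This lemma fails for constant $q$. In that case about $\Lambda/2$ of the points $(\lambda_m,\lambda_n)$, those with $m-n=1$, lie on one parabola, and they force a degree of order $\Lambda$. The corresponding rates $2n+1$ are essentially those of the half-heat equation, which is not null controllable from a proper subinterval \cite{Koe}. The jump moves the points off the parabola by a small oscillating amount, and the proof exploits this.

\medskip\noindent\emph{Proof.} By a translation, assume $\bar q=0$. We call the points $(\lambda_m,\lambda_n)$, $(m,n)\in S_\Lambda$, nodes. It suffices to find, for each $\beta=(m_0,n_0)$, a moderate polynomial equal to $1$ at $\beta$ and $O(\Lambda^{-3})$ at the other nodes. Since $\#S_\Lambda=O(\Lambda^2)$, the matrix of these values is then inverted by a Neumann series, and the $F_\beta$ are the resulting linear combinations.

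\medskip\noindent\emph{Step 1: elementary factors.} Let $R\ge1$, $0<h\le R$, $|z_0|\le R$, and let $r\ge1$ be an integer. Let $k$ be the least odd integer above $2eR/h$, and $T_k$ the Chebyshev polynomial. Put
$$P(z)=\Big(\frac{T_k(\xi)}{k\xi}\Big)^{2r},\qquad \xi=\frac{z-z_0}{2R}.$$
Then $P(z_0)=1$. On $[-R,R]$ we have $0\le P\le1$, and $P\le e^{-r}$ when $|z-z_0|\ge h$. The degree, and the logarithm of the sum of the moduli of the coefficients, are $O(rR/h)$. We call $P$ a \emph{peak} of range $R$, width $h$ and order $r$.

For $z_0\ge0$, the \emph{even peak} $(P(z)+P(-z))/(1+P(-z_0))$ is a polynomial in $z^2$. It equals $1$ at $z_0$, and obeys the same bounds on $[0,R]$ up to a factor $2$.

Finally, a single node $(m,n)\ne\beta$ is removed by a \emph{linear factor}. This is $(X-\lambda_m)/(\lambda_{m_0}-\lambda_m)$ if $m\ne m_0$, and the analogous function of $Y$ otherwise. It equals $1$ at $\beta$ and is $O(\Lambda^2)$ at all nodes.

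\medskip\noindent\emph{Step 2: localization.} Put $W=\Lambda^{1/10}$. Let $P_1(X,Y)$ be the product of three even peaks of order $\lceil W^{3/4}\rceil$, centred at the values taken at $\beta$:
\begin{itemize}
\item one in $\sqrt{X-Y}$, of range $\sqrt\Lambda$ and width $W/\sqrt\Lambda$;
\item one in $\sqrt{X-\lambda_1}$ and one in $\sqrt{Y-\lambda_1}$, of range $C\Lambda$ and width $W$.
\end{itemize}
Its degree is $O(\Lambda W^{-1/4})$, and it is moderate. We have $|P_1|\le8$ at all nodes, and $|P_1|\le8\exp(-W^{3/4})$ at the nodes outside the cluster
$$\mathcal C=\big\{\alpha\in S_\Lambda:\ |\sqrt{\mu_\alpha}-\sqrt{\mu_\beta}|\le W/\sqrt\Lambda,\ |m-m_0|\le2W,\ |n-n_0|\le2W\big\}.$$
If $\#\mathcal C=O(\sqrt W)$, we multiply $P_1$ by one linear factor for each node of $\mathcal C\setminus\{\beta\}$. The product of these factors is at most $\exp(C\sqrt W\log\Lambda)$ at every node, so we are done.

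\medskip\noindent\emph{Step 3: size of the cluster.} If $\mu_\beta\le\Lambda/W^2$, then $|\mu_\alpha-\mu_\beta|\le3$ on $\mathcal C$. The integer $m^2-n^2$ takes $O(1)$ values there, each $O(\Lambda)$. An integer $N$ has $O(N^{1/20})$ divisors, so $\#\mathcal C=O(\sqrt W)$.

Assume now $\mu_\beta>\Lambda/W^2$, so that $m_0\ge cW^4$. On $\mathcal C$, the integer $m^2-n^2$ stays in an interval of length $O(W)$. Hence $(i,k)=(m-m_0,n-n_0)$ satisfies $m_0i-n_0k=O(W^2)$. For two such vectors, we get $m_0(ik'-i'k)=O(W^3)$, so the integer $ik'-i'k$ is zero. Thus $\mathcal C$ lies on a line $\beta+\mathbb Z(d_1,d_2)$, with $d_1,d_2$ coprime.

Along this line, $m^2-n^2$ is a polynomial of degree at most two in the parameter, with quadratic coefficient $d_1^2-d_2^2$. If this integer is nonzero, then $\#\mathcal C=O(\sqrt W)$. If $(d_1,d_2)=(1,\pm1)$, the polynomial is affine with slope $2(m_0\mp n_0)$, and $\#\mathcal C=O(1+W/(m_0\mp n_0))$. Only one case is left:
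$$\mathcal C\subset\{(n+j,n)\},\qquad j=m_0-n_0\le\sqrt W,\qquad n\ge cW^7\ \text{ on }\mathcal C .$$

\noindent\emph{Step 4: use of the jump.} In this last case, define
$$U(X,Y)=\frac{(X-Y)^2-2j^2(X+Y)+j^4}{8q_1j\sin jx_0}.$$
The numerator vanishes at $(m^2,n^2)$ when $m-n=j$. Put $l=m+n$ and $\epsilon_n=\lambda_n-n^2$. On $\mathcal C$, lemma \ref{eig} gives $\epsilon_n=O(1/n)$ and
$$\epsilon_m-\epsilon_n=\frac{4q_1}l\sin jx_0\cos lx_0+O(j/n^2).$$
The numerator at $(\lambda_m,\lambda_n)$ equals $2jl(\epsilon_m-\epsilon_n)+O(j^2/n)$. By (H1), we obtain
$$U(\lambda_m,\lambda_n)=\cos lx_0+O(j^{11/5}/n)=\cos lx_0+O(1/W)\quad\text{on }\mathcal C .$$

Take two more factors of order $\lceil6\log\Lambda\rceil$, centred at $\beta$:
\begin{itemize}
\item a peak $P_2$ in the variable $U$, of range $2$ and width $W^{-1/2}$;
\item an even peak $P_3$ in $\sqrt{Y-\lambda_1}$, of range $C\Lambda$ and width $W^{1/5}$.
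\end{itemize}
Both are moderate. At all nodes, $|P_3|\le2$ and $|P_2|\le\exp(C\sqrt W\log^2\Lambda)$, because $|U|\le\Lambda^C$ there. On $\mathcal C$, we have $|P_2|\le1$.

Let $l_0=m_0+n_0$. At the node $\beta+(k,k)\in\mathcal C$, we have $|P_2P_3|\le2\Lambda^{-6}$ unless
$$|k|\le2W^{1/5}\quad\text{and}\quad|\sin kx_0|\,|\sin(l_0+k)x_0|\le W^{-1/2}.$$
Here we used $\cos l_0x_0-\cos(l_0+2k)x_0=2\sin kx_0\sin(l_0+k)x_0$. For such a $k\ne0$, (H1) gives $|\sin kx_0|\ge cW^{-12/50}$, hence $|\sin(l_0+k)x_0|\le CW^{-13/50}$. Two distinct such values $k,k'$ would give $|\sin(k-k')x_0|\le CW^{-13/50}$, which contradicts (H1) for large $\Lambda$.

So at most one node of $\mathcal C\setminus\{\beta\}$ remains, and we remove it with a linear factor. The product of this factor with $P_1P_2P_3$ is $O(\Lambda^{-4})$ on $\mathcal C\setminus\{\beta\}$. At the nodes outside $\mathcal C$, it is at most $\exp(C\sqrt W\log^2\Lambda-W^{3/4})$, which is smaller still. \hfill$\square$

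\medskip
We now deduce (\ref{space}). Subtract a constant from $q$ so that $q=0$ inside $\omega$, and put $s_\alpha=\lambda_m+\lambda_n$. Inside $\omega$, the equations $y_n''=-\lambda_ny_n$ give $(\dx^2+s_\alpha)^2u_\alpha=4\lambda_m\lambda_nu_\alpha$, that is,
\begin{equation}\label{ode}
\dx^4u_\alpha+2s_\alpha\dx^2u_\alpha+\mu_\alpha^2u_\alpha=0 .
\end{equation}
Write $F_\beta(X,Y)=\sum_{k\le d}a_k(X-Y)\,(X+Y)^k$, where $d$ is the degree of $F_\beta$ and the $a_k$ are polynomials in one variable. Define the differential operator
$$D_\beta(\mu)=\Big(-\frac{\dx^2+2s_\beta}{\mu_\beta^2}\Big)^d\ \sum_{k\le d}a_k(\mu)\Big(-\frac{\dx^4+\mu^2}2\Big)^k\dx^{2d-2k}.$$
It is a moderate polynomial in $\mu$ and $\dx^2$. By (\ref{ode}), when $\mu=\mu_\alpha$ the sum maps $u_\alpha$ to $F_\beta(\lambda_m,\lambda_n)\dx^{2d}u_\alpha$. Again by (\ref{ode}), the first factor maps $\dx^{2d}u_\beta$ to $u_\beta$. Hence $D_\beta(\mu_\alpha)u_\alpha=\delta_{\alpha\beta}u_\beta$ inside $\omega$.

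Fix a nonzero cutoff $\chi\ge0$ supported in the interior of $\omega$. Since $D_\beta(\mu)$ is formally self-adjoint,
$$f_\beta(\mu,\cdot)=D_\beta(\mu)(\chi u_\beta)\Big/\int\chi u_\beta^2$$
satisfies (\ref{space}). Inside $\omega$ we have $|\dx^iu_\beta|\le(C\Lambda)^{i+1}$, so the numerator is moderate.

It remains to bound $\int\chi y_m^2y_n^2$ from below, uniformly in $m>n$. Each of these integrals is positive. If $m\to\infty$ with $n$ fixed, the limit is $\pi^{-1}\int\chi y_n^2>0$. If $n\to\infty$, then (\ref{class}) shows that the integral equals
$$\pi^{-2}\int\chi\big(1+\tfrac12\cos2(m-n)x\big)+o(1).$$
So no sequence of these integrals tends to zero. This proves proposition \ref{moment} under (H1).

\subsection{Case 2: a constant potential}

We assume (H2). We label pairs by $j=m-n$ and $l=m+n$. Then $j<l$, $j\equiv l\pmod2$, $\mu_\alpha=jl$ and $\pi u_\alpha=\cos jx-\cos lx$. On $S_\Lambda$ we have $j\le\sqrt\Lambda$.

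Take an even cutoff $\chi$ supported in $(-b,b)$, with $\chi(x)+\chi(\pi-x)=1$ on $[0,\pi]$. For $\beta$ with labels $(j_0,l_0)$, put $g=\chi\cos l_0x$ and $\hat g(\zeta)=\int_0^\pi g\cos\zeta x\,dx$. By symmetry about $\pi/2$, $\hat g(\zeta)=\frac\pi4\delta_{\zeta l_0}$ for positive integers $\zeta\equiv l_0\pmod2$. Define
$$D(\mu,\zeta)=\prod_{\substack{1\le i\le\sqrt\Lambda\\ i\ne j_0}}(\mu^2-i^2\zeta^2)\prod_{\substack{1\le i\le\sqrt\Lambda\\ i\ne l_0}}(\zeta^2-i^2).$$
Let $f(\mu,\cdot)$ be obtained by replacing $\zeta^2$ with $-\dx^2$ and applying the result to $g$. Then $f$ is moderate. Since $g$ is even and vanishes near $\pi$,
$$\pi\int_0^\pi f(jl,x)u_\alpha\,dx=D(jl,j)\hat g(j)-D(jl,l)\hat g(l).$$
The second term vanishes unless $j=j_0$, and then unless $l=l_0$. The value $D(j_0l_0,l_0)$ is a nonzero integer. The first term vanishes unless $j=l_0$. In that case $l>l_0>j_0$, so it also vanishes unless $l>\sqrt\Lambda$.

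If $l_0>\sqrt\Lambda$, the first term is always zero, and a bounded multiple of $f$ satisfies (\ref{space}). If $l_0\le\sqrt\Lambda$, the unwanted moments occur only at pairs with $l>\sqrt\Lambda$, and have size $\Lambda^{O(\sqrt\Lambda)}$. We cancel them with the polynomials just obtained for those pairs. This proves (\ref{space}), and completes the proof of proposition \ref{moment}. \hfill$\square$

\section{Sign-changing gains}\label{sec:sign}

Theorems \ref{th2} and \ref{th3} follow from one statement.

\begin{prpstn}\label{main}
Assume (H1) or (H2), and let $0\le\gamma\le1$ and $0<\eta<T$. There is a continuous function $V(t,x)$, arbitrarily small, supported in $\omega$ and nonnegative for $t\le T-\eta$, such that (\ref{red}) with $K=\gamma V$ and $K'=(1-\gamma)V$ is well posed and converges exponentially.
\end{prpstn}

We look for bounded operators $M(t)$ such that $\tw=Mw$. They should satisfy
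\begin{equation}\label{M}
\dt M+AM-MA=\gamma MV+(1-\gamma)VM,\qquad M(T)=I .
\end{equation}
We read this equation on the entries $M_{mn}=\langle My_n,y_m\rangle$, identifying functions with multiplication operators. The entries with $m\le n$ can be integrated backward from $T$. Those with $m>n$ must be integrated forward from $0$, and $V$ is used to bring them to zero at time $T$.

\subsection{The linear problem}

Put $t_0=0$ and $\sigma_p=(3/2)^p$. For $p\ge1$, put
$$t_p=T-\eta/p,\qquad\tau_p=t_{p+1}-t_p,\qquad\Lambda_p=\Lambda_*p^3\sigma_p .$$
We take $\Lambda_*$ so large that proposition \ref{moment} applies to each $\Lambda_p$ and $1/\Lambda_p\le\tau_p/2$. Note that
\begin{equation}\label{scales}
\Lambda_p^\theta/\sigma_p\to0,\qquad\Lambda_p\tau_p/\sigma_p\to\infty .
\end{equation}
Let $\varrho(t)=e^{-\sigma_p}$ on $[t_p,t_{p+1})$. Let $\mathcal G$ be the Banach space of families $G(t)$, $0\le t<T$, of bounded operators on real $L^2(0,\pi)$, with measurable entries and finite norm $\|G\|_{\mathcal G}=\sup_t\|G(t)\|/\varrho(t)^2$.

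\begin{lmm}\label{lin}
There is a linear map $G\mapsto(N,v)$ on $\mathcal G$ with the following properties. The function $v$ is continuous, supported in $[t_1,T]\times\omega$, and $\int_0^Tv\,dt=0$. The operators $N(t)$ satisfy
\begin{equation}\label{N}
N_{mn}'+(\lambda_m-\lambda_n)N_{mn}=v_{mn}+G_{mn}\quad\text{for all }m,n,
\end{equation}
and $N_{mn}(0)=0$ for $m>n$. Moreover
\begin{equation}\label{est}
\|v(t)\|_\infty+\|N(t)\|+\Big(\sum_{m\ne n}N_{mn}(t)^2\Big)^{1/2}\le C\varrho(t)\|G\|_{\mathcal G}.
\end{equation}
\end{lmm}

\noindent\emph{Proof.} Assume $\|G\|_{\mathcal G}=1$. For $\alpha=(m,n)$ with $m>n$, we solve (\ref{N}) forward from $N_\alpha(0)=0$, and put
$$e_p=\sup_{m>n}\mu_\alpha|N_\alpha(t_p)|.$$
We set $v=0$ on $[0,t_1]$, so that $\mu_\alpha|N_\alpha|\le1$ there. On $[t_p,t_{p+1}]$, $p\ge1$, we use the functions of proposition \ref{moment} with $\Lambda=\Lambda_p$:
$$v(t,x)=-\sum_{\beta\in S_{\Lambda_p}}N_\beta(t_p)\,h_\beta(t-t_p,x).$$
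On this interval $\|v\|_\infty\le E_pe_p$, where $E_p=C\exp(\Lambda_p^\theta)\ge1$, and
$$N_\alpha(t)=e^{-\mu_\alpha(t-t_p)}\Big[N_\alpha(t_p)+\int_{t_p}^te^{\mu_\alpha(s-t_p)}v_\alpha\,ds\Big]+\int_{t_p}^te^{-\mu_\alpha(t-s)}G_\alpha\,ds .$$
The first term is at most $2E_pe_p/\mu_\alpha$ in modulus, and the second at most $e^{-2\sigma_p}/\mu_\alpha$. On the second half of the interval, $v$ vanishes and the bracket is constant. It is zero if $\mu_\alpha\le\Lambda_p$. Otherwise the first term decays by a factor $e^{-\Lambda_p\tau_p/2}$ or better over this half. Therefore
$$e_{p+1}\le2E_pe^{-\Lambda_p\tau_p/2}e_p+e^{-2\sigma_p}.$$
By (\ref{scales}), $e_{p+1}\le e^{-2\sigma_p}(1+e_p)$ for large $p$. So $(e_p)$ is bounded, and then $e_p\le Ce^{-4\sigma_p/3}$. By (\ref{scales}) again, $E_pe_p\le Ce^{-\sigma_p}$. This gives $\|v(t)\|_\infty\le C\varrho(t)$, and $\mu_\alpha|N_\alpha(t)|\le C\varrho(t)$ for $m>n$.

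For $m\le n$, we set
$$N_\alpha(t)=-\int_t^Te^{-|\mu_\alpha|(s-t)}(v_\alpha+G_\alpha)\,ds .$$
Since $\varrho$ is nonincreasing, $|N_{nn}|\le C\varrho$, and $|N_\alpha|\le C\varrho/|\mu_\alpha|$ for $m<n$. Finally,
$$\sum_{m\ne n}\mu_\alpha^{-2}\le C\sum_{j,l\ge1}(jl)^{-2}<\infty .$$
So $N(t)$ is the sum of a bounded diagonal operator and a Hilbert--Schmidt operator, and (\ref{est}) holds. \hfill$\square$

\subsection{The nonlinear problem: proof of proposition \ref{main}}

Fix a nonzero continuous function $v_0\ge0$ supported in $[0,t_1]\times\omega$. For $\varepsilon>0$ and $G\in\mathcal G$, take $(N,v)$ from lemma \ref{lin} and put
$$V=\varepsilon v_0+v,\qquad\Phi(G)=\varepsilon v_0+\gamma NV+(1-\gamma)VN .$$
By (\ref{est}), on the ball $\|G\|_{\mathcal G}\le2\varepsilon\|v_0\|_{\mathcal G}$ we have $\|\Phi(G)-\varepsilon v_0\|_{\mathcal G}\le C\varepsilon^2$, and $\Phi$ has Lipschitz constant at most $C\varepsilon$. For small $\varepsilon$ there is thus a fixed point $G$, and
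\begin{equation}\label{G}
\|G-\varepsilon v_0\|_{\mathcal G}\le C\varepsilon^2 .
\end{equation}
The corresponding function $V$ is continuous and $O(\varepsilon)$, and equals $\varepsilon v_0\ge0$ for $t\le T-\eta$. The operator $M=I+N$ satisfies (\ref{M}) entrywise, and $M(t)\to I$ in norm as $t\to T$.

\medskip\noindent\emph{Well-posedness.} Let $w$ be any forward solution, with coefficients $w_n=\langle w,y_n\rangle$, and put $\tw=Mw$. Let $R$ denote the right-hand side of (\ref{M}). When we differentiate a finite sum, the terms containing $\lambda_n$ cancel:
$$\Big(\frac d{dt}+\lambda_m\Big)\sum_{n\le p}M_{mn}w_n=\sum_{n\le p}\big(R_{mn}w_n-\gamma M_{mn}(Vw)_n\big).$$
All these sums are bounded uniformly in $p$ and $t$, since $M$ and $R$ are bounded operators. Letting $p\to\infty$ in the integrated identity, we get
$$\tw_m'+\lambda_m\tw_m=(1-\gamma)(V\tw)_m .$$
Thus the bounded function $\tw$ satisfies the Duhamel formula for $\dt\tw+A\tw=K'\tw$, and is a mild solution. Since $M(t)\to I$, we have $\tw(T)=w(T)$. The algorithm is well posed, and $\mathcal B=M(0)$.

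\medskip\noindent\emph{Convergence.} By lemma \ref{lin}, $\mathcal B$ is upper triangular, and its off-diagonal part is Hilbert--Schmidt. By (\ref{G}) and $\int v\,dt=0$,
$$\mathcal B_{nn}=1-\int_0^T(v_{nn}+G_{nn})\,dt=1-\varepsilon\iint v_0y_n^2+O(\varepsilon^2),$$
uniformly in $n$. The integrals $\iint v_0y_n^2$ are positive and converge to $\pi^{-1}\iint v_0>0$. So, for small $\varepsilon$, there is $c>0$ such that $0<\mathcal B_{nn}\le1-c\varepsilon$ for all $n$.

Split $L^2$ into the span of $y_1,\dots,y_p$ and its orthogonal complement. The operator $\mathcal B$ is block triangular for this splitting. The first diagonal block has eigenvalues $\mathcal B_{11},\dots,\mathcal B_{pp}$. For large $p$, the second has norm at most $1-c\varepsilon/2$, because the tail of a Hilbert--Schmidt matrix is small. Hence the spectral radius of $\mathcal B$ is less than $1$. \hfill$\square$

\subsection{Proof of theorems \ref{th2} and \ref{th3}}

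The Diophantine condition in (H1) holds for almost every $x_0$ by the Borel--Cantelli lemma, since $\sum k^{-6/5}<\infty$.

In theorem \ref{th3}, the potential $a^2/(4\nu)-a'/2$ satisfies, after rescaling, (H1) in the first case and (H2) in the second. We apply proposition \ref{main} with $\gamma=1/(1+\kappa)$.

In theorem \ref{th2}, the potential $q$ is $C^2$, and we create the jump with the forward gain. Choose a point $x_0$ interior to $\omega$ that satisfies the Diophantine condition. Choose a smooth function $\psi\ge0$ supported in $\omega$ and equal to $1$ near $x_0$, and a constant $k>\max q$. Put
$$K=\psi\,(k-q)\,\mathbf 1_{[0,x_0]}\ \ge0 .$$
Then $q+K$ satisfies (H1) on a small window $\omega'\subset\omega$ just to the left of $x_0$. We apply proposition \ref{main} to $A+K$ and $\omega'$, with $\gamma=0$. The two resulting equations are
$$\dt w+Aw=-Kw,\qquad\dt\tw+A\tw=(V-K)\tw .$$
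This is (\ref{red}) with $K'=V-K$, and $K+K'=V$ has the stated properties.

Finally, if $a$ is constant and $K=k\mathbf 1_{[0,b]}$, then $q+K$ satisfies (H1) on $[0,b]$ for almost every $b$, and the same argument applies. \hfill$\square$

\section{Conclusion}\label{sec:concl}

For linear viscous transport observed on a proper subinterval, no dependence on time can make the BFN algorithm well posed with nontrivial bounded nonnegative gains. This is the extension of \cite{AN} given by theorem \ref{th1}.

Neither the viscosity nor the size of the window is an obstruction by itself. For a $C^3$ velocity and any window, there are bounded pointwise gains with which the unmodified algorithm recovers the whole initial state from exact data, at an exponential rate.

Three questions are left open. Theorem \ref{th1} does not cover nonnegative gains that are active near both endpoints and vanish on an interior interval. For proportional gains and a constant velocity, we do not treat windows that contain no endpoint, or whose length is at most $1/2$. Finally, we do not know whether the rate $\rho$ can be made arbitrarily small for a fixed $T$.

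\begin{thebibliography}{ABN11}

\bibitem[AAC26]{AAC} E. Alberola, N. Aroua and P. Caro. The initial-to-final inverse problem for the heat operator. arXiv:2608.17645, 2026.

\bibitem[AB05]{AB} D. Auroux and J. Blum. Back and forth nudging algorithm for data assimilation problems. \emph{C. R. Math. Acad. Sci. Paris}, 340:873--878, 2005.

\bibitem[ABN11]{ABN} D. Auroux, J. Blum and M. Nodet. Diffusive Back and Forth Nudging algorithm for data assimilation. \emph{C. R. Math. Acad. Sci. Paris}, 349:849--854, 2011.

\bibitem[ACU21]{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani. Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. arXiv:2105.05732, 2021.

\bibitem[AN12]{AN} D. Auroux and M. Nodet. The Back and Forth Nudging algorithm for data assimilation problems: theoretical results on transport equations. \emph{ESAIM Control Optim. Calc. Var.}, 18:318--342, 2012; arXiv:0809.4838.

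\bibitem[BT73]{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.}, 50:10--25, 1973.

\bibitem[CLM95]{CLM} S.-N. Chow, K. Lu and J. Mallet-Paret. Floquet bundles for scalar parabolic equations. \emph{Arch. Rational Mech. Anal.}, 129:245--304, 1995.

\bibitem[FR71]{FR} H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.}, 43:272--292, 1971.

\bibitem[FTV26]{FTV} A. Farhat, E. S. Titi and C. Victor. A critical note on back-and-forth data assimilation nudging algorithm. arXiv:2604.20058, 2026.

\bibitem[Koe17]{Koe} A. Koenig. Non-null-controllability of the Grushin operator in 2D. \emph{C. R. Math. Acad. Sci. Paris}, 355:1215--1235, 2017.

\bibitem[LR95]{LR} G. Lebeau and L. Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

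\bibitem[LTT13]{LTT} Y. Liu, T. Takahashi and M. Tucsnak. Single input controllability of a simplified fluid-structure interaction model. \emph{ESAIM Control Optim. Calc. Var.}, 19:20--42, 2013.

\bibitem[Mar26]{Mar} F. Marbach. Time-iteration methods for controllability. arXiv:2602.19272, 2026.

\bibitem[PT87]{PT} J. P\"oschel and E. Trubowitz. \emph{Inverse Spectral Theory}. Academic Press, 1987.

\bibitem[RTW10]{RTW} K. Ramdani, M. Tucsnak and G. Weiss. Recovering the initial state of an infinite-dimensional system using observers. \emph{Automatica}, 46:1616--1625, 2010.

\end{thebibliography}
\end{document}
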